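\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dK}{d_{\mathrm K}}
\newcommand{\oms}{\omega^{\mathrm{sym}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Sharp rates in Cram\'er's theorem]{Sharp rates in Cram\'er's theorem for identically distributed summands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to absolute constants and for all $k\ge2$ and $0<\ep\le\frac12$, how far a probability measure on the line can be from the Gaussian in Kolmogorov distance when their $k$-fold convolutions are within $\ep$. For $k=2$ the answer is $\ep^{2/5}\log^{1/10}(1/\ep)$, and it is $\ep^{1/2}\log(1/\ep)$ among symmetric measures. This is the optimal form of the probabilistic step in an approach of Indrei and Kim to the logarithmic Sobolev deficit.
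\end{abstract}
\maketitle

\section{Introduction}

Let $\gamma$ be the standard Gaussian measure on $\R$. If $v\,d\gamma$ is a probability measure with $\sqrt v\in W^{1,2}(d\gamma)$, then the logarithmic Sobolev inequality (LSI) of Gross \cite{Gross} says that
\[
\delta(v)=\frac12\int\frac{|v'|^2}{v}\,d\gamma-\int v\log v\,d\gamma\ge0.
\]
Indrei and Kim \cite{IK} bound this deficit from below in several metrics. One of them is the Kolmogorov distance
\[
\dK(\mu,\nu)=\sup_{x}|\mu((-\infty,x])-\nu((-\infty,x])|.
\]
Suppose that $d\mu=f\,d\gamma$ is a symmetric probability measure of variance one and that $v(x)=f(x/\sqrt2)^2$ has $\gamma$-integral one. Their Theorem A.2 states that
\begin{equation}\label{eq:IK}
\delta(v)\ge c\exp\big(-C\,\dK(\mu,\gamma)^{-2}\big).
\end{equation}

The argument has two steps. An inequality of Feo, Indrei, Posteraro, and Roberto \cite{FIPR} is used to bound $\mu*\mu-\gamma*\gamma$ by a power of the deficit. The distance from $\mu$ to $\gamma$ is then recovered from a quantitative form of Cram\'er's theorem \cite{Cramer} on the convolution factors of a Gaussian. The exponential in \eqref{eq:IK} comes from the second step: for two arbitrary nondegenerate factors, an error $\ep$ in the convolution allows an error of order $(\log\frac1\ep)^{-1/2}$ in the factors. That bound is due to Sapogov and its optimality to Maloshevskii \cite{Mal}; see \cite{BCG16}.

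Here, however, the two factors are equal. This case was studied by Bobkov, Chistyakov, and G\"otze \cite{BCG13}, whose paper is the closest earlier work. They obtained a power-type bound in the Kolmogorov distance\footnote{The exponent there, quoted from memory, is $1/3$ up to a logarithmic factor. That result is not used below.} and showed that stability fails in total variation and entropy. To our knowledge, the optimal power has not been identified. For an integer $k\ge2$, let
\[
\omega_k(\ep)=\sup\big\{\dK(\mu,\gamma):\ \dK(\mu^{*k},\gamma^{*k})\le\ep\big\},
\]
where $\mu$ ranges over all probability measures on $\R$, with no moment assumption. Let $\oms_k(\ep)$ be the same supremum over symmetric measures. We write $X\asymp Y$ if $X/Y$ lies between two positive absolute constants.

\begin{theorem}\label{thm:two}
For $0<\ep\le\frac12$,
\[
\omega_2(\ep)\asymp\ep^{\frac25}\Big(\log\frac1\ep\Big)^{\frac1{10}},
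\qquad
\oms_2(\ep)\asymp\ep^{\frac12}\log\frac1\ep .
\]
If the constraint on $\mu*\mu-\gamma*\gamma$ is imposed in total variation instead, both suprema are of order $\ep^{1/2}\log\frac1\ep$.
\end{theorem}

The order can be found for every number of summands, with constants that do not depend on that number. Since $\dK$ is invariant under dilations, $\dK(\mu^{*k},\gamma^{*k})$ is the distance from $(X_1+\dots+X_k)/\sqrt k$ to $\gamma$, where the $X_i$ are independent with law $\mu$. The next theorem is therefore a converse to the Berry--Esseen theorem.

\begin{theorem}\label{thm:all}
For all $k\ge2$ and $0<\ep\le\frac12$,
\[
\omega_k(\ep)\asymp
\begin{cases}
\displaystyle\sqrt{\frac{\log k}{\log(k/\ep)}}, & \ep\ge k^{-k/2},\\[12pt]
\displaystyle\ep^{1/k}\log\frac{e}{\sqrt k\,\ep^{1/k}}, & e^{-k^2}\le\ep\le k^{-k/2},\\[12pt]
\displaystyle k\Big(\ep^2\sqrt{\log(1/\ep)}\Big)^{\frac1{2k+1}}, & \ep\le e^{-k^2}.
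\end{cases}
\]
\end{theorem}

For a fixed law, fast convergence in the central limit theorem is tied to agreement with Gaussian moments \cite{Ibr,Johnston}; see also \cite{HB} for reverse Berry--Esseen bounds. The first range is a version of this principle that is uniform in the law: an error $k^{-m}$ with $1\le m\le k/2$ forces the summand to be within $C/\sqrt m$ of $\gamma$. The other two ranges are governed by high frequencies. Symmetry improves the order only in the third range, and only for even $k$.

\begin{theorem}\label{thm:sym}
Let $k\ge2$ and $0<\ep\le\frac12$. If $k$ is even and $\ep\le e^{-k^2}$, then
\[
\oms_k(\ep)\asymp\frac1k\,\ep^{1/k}\log\frac1\ep .
\]
In all other cases $\oms_k(\ep)\asymp\omega_k(\ep)$.
\end{theorem}

The example behind the exponent $2/5$ is a perturbation of $\gamma$ whose Fourier transform, at frequencies $t$ of order $T$, is roughly
\[
T^{-1}\sin t\,\big(1+i\sqrt2\cos\theta(t)\big),
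\]
with a strictly concave phase $\theta$. The constant term moves the distribution function by about $T^{-1}$. It disappears on squaring, because $(1+i\sqrt2\cos\theta)^2=2\sqrt2\,i\cos\theta-\cos2\theta$. The remaining terms oscillate, so the error in the convolution is about $T^{-5/2}$ rather than $T^{-2}$. The use of a curved phase to flatten a Fourier transform goes back to Hardy and Littlewood \cite[Chapter V]{Zyg}. The matching upper bound combines Plancherel's theorem with truncation and smoothing, the latter two being standard since Sapogov's work.

For the deficit itself, \eqref{eq:IK} can be replaced by a quadratic bound. This is a short consequence of the $L^2$--stability theorem of Dolbeault, Esteban, Figalli, Frank, and Loss \cite{DEFFL}, and we prove it in the appendix.

\begin{theorem}\label{thm:lsi}
Let $f\ge0$ be even and $v(x)=f(x/\sqrt2)^2$. Suppose that $d\mu=f\,d\gamma$ and $v\,d\gamma$ are probability measures and $\sqrt v\in W^{1,2}(d\gamma)$. Then, with an absolute constant $C$,
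\[
\dK(\mu,\gamma)\le\|f-1\|_{L^1(d\gamma)}\le C\delta(v)^{\frac12}.
\]
The exponent $\frac12$ is optimal for both distances, even if $\mu$ has variance one.
\end{theorem}

Theorem \ref{thm:two} shows that the two-step argument cannot reach this exponent if its second step uses only symmetry and the size of $\mu*\mu-\gamma*\gamma$; see Remark \ref{rem:loss}.

\begin{table}[t]
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
Summands & Error $\ep$ measured in & Optimal rate in $\dK$ & Reference\\ \hline\hline
independent, nondegenerate & $\dK$ & $\log^{-1/2}(1/\ep)$ & \cite{BCG16,Mal}\\ \hline
i.i.d. & $\dK$ & $\ep^{2/5}\log^{1/10}(1/\ep)$ & Theorem \ref{thm:two}\\ \hline
i.i.d., symmetric & $\dK$ & $\ep^{1/2}\log(1/\ep)$ & Theorem \ref{thm:two}\\ \hline
i.i.d., symmetric or not & total variation & $\ep^{1/2}\log(1/\ep)$ & Theorem \ref{thm:two}\\ \hline
\end{tabular}
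\medskip
\caption{Rates in Cram\'er's theorem for two summands.}
\end{table}

\section{Preliminaries}

\subsection{Notation}
The letters $c,C$ denote positive absolute constants which may change between occurrences. They never depend on $k$. Put
\[
\ell=\log\frac1\ep,\qquad m=\frac{\ell}{\log k},\qquad \beta=\ep^{1/k},\qquad b=(\ep^2\sqrt\ell)^{\frac1{2k+1}}.
\]
The three ranges in Theorem \ref{thm:all} are $\ell\le\frac k2\log k$, $\frac k2\log k\le\ell\le k^2$, and $\ell\ge k^2$. The rates in Theorems \ref{thm:all} and \ref{thm:sym} are
\[
r_1=(1+m)^{-1/2},\qquad r_2=\beta\log\frac e{\beta\sqrt k},\qquad r_3=kb,\qquad r_4=\frac{\beta\ell}k.
\]
We have
\begin{equation}\label{eq:ratio}
\frac b\beta=\ell^{\frac1{4k+2}}\exp\Big(\frac{\ell}{k(2k+1)}\Big),
\end{equation}
so $b\asymp\beta$ when $\ell\le Ck^2$. From \eqref{eq:ratio} and $\ep^2\sqrt\ell\le\ep^{3/2}$ we also get
\begin{equation}\label{eq:third}
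b\ge\beta,\qquad r_4\le3r_3,\qquad \log\frac1b\ge\frac\ell{2k}\ge1\qquad\text{if }\ell\ge k^2.
\end{equation}

\subsection{The Kolmogorov distance}
For a finite signed measure $\lambda$, let $\|\lambda\|_1$ be its total variation norm and $\hat\lambda(t)=\int e^{itx}d\lambda(x)$. We identify densities with measures. Let $g$ be the density of $\gamma$ and $\psi(t)=\hat\gamma(t)=e^{-t^2/2}$. If $\lambda(\R)=0$ and $\hat\lambda(t)/t$ is integrable, then
\begin{equation}\label{eq:inv}
\lambda((-\infty,x])=-\frac1\pi\Im\int_0^\infty e^{-itx}\hat\lambda(t)\frac{dt}t .
\end{equation}
By the Cauchy--Schwarz inequality and Plancherel's theorem,
\begin{equation}\label{eq:H1}
\|h\|_1\le C\|\hat h\|_{W^{1,2}(\R)}.
\end{equation}
Given a probability measure $\mu$, we always write
\[
D=\hat\mu-\psi,\qquad E=\hat\mu^k-\psi^k.
\]
The following form of Esseen's smoothing inequality needs no moments.

\begin{lemma}\label{lem:smooth}
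For $T\ge2$,
\[
\dK(\mu,\gamma)\le C\Big(\frac1T+\log T\,\sup_{[0,1]}|D|+\int_1^T|D(t)|\frac{dt}t\Big).
\]
\end{lemma}

\begin{proof}
Let $I\subset[-T,T]$ be a closed interval. Selberg's construction \cite{Vaaler} gives continuous integrable functions $B_-\le1_I\le B_+$ such that $\hat B_\pm$ vanish outside $[-T,T]$ and $\|B_\pm-1_I\|_1=2\pi/T$. In particular $|\hat B_\pm(t)|\le C\min\{T,1/|t|\}$. Integrating $B_\pm$ against $\mu-\gamma$ and using $g\le1$, we obtain
\[
|\mu(I)-\gamma(I)|\le\frac CT+C\int_0^T|D(t)|\min\{T,1/t\}\,dt.
\]
Since $\gamma(|x|>T)\le1/T$, the choice $I=[-T,T]$ gives a bound of the same form for $\mu(|x|>T)$. The lemma follows.
\end{proof}

\subsection{Extrapolation of characteristic functions}
The positivity of $\mu$ propagates smallness of $D$ away from the origin.

\begin{lemma}\label{lem:extra}
Suppose $|D|\le\eta$ on $[0,\tau]$, where $\tau>0$. For every integer $M\ge1$ and every $t\ge\tau$,
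\[
|D(t)|\le\eta\Big(\frac{4et}\tau\Big)^{2M}+2\Big(\frac{et^2}{2M}\Big)^M.
\]
\end{lemma}

\begin{proof}
Let $N=\lceil2Mt/\tau\rceil$ and $h=t/N$, so that $2M\le N\le4Mt/\tau$ and $2Mh\le\tau$. Let $\Delta$ be the forward difference with step $h$. The function $p(x)=|e^{ihx}-1|^{2M}$ is a combination of exponentials with frequencies in $[-\tau,\tau]$, and the absolute values of its coefficients sum to $4^M$. Hence $\int p\,d\mu\le\int p\,d\gamma+4^M\eta$. As $p(x)\le(hx)^{2M}$,
\[
\sup_\R|\Delta^{2M}D|\le\int p\,d(\mu+\gamma)\le4^M\eta+2h^{2M}\frac{(2M)!}{2^MM!}.
\]
Also $|\Delta^jD(0)|\le4^M\eta$ for $j<2M$. In Newton's formula
\[
D(Nh)=\sum_{j<2M}\binom Nj\Delta^jD(0)+\sum_{j=0}^{N-2M}\binom{N-1-j}{2M-1}\Delta^{2M}D(jh),
\]
the coefficients in the second sum add up to $\binom N{2M}\le N^{2M}/(2M)!$. Therefore
\[
|D(t)|\le4^M\eta\sum_{j\le2M}\binom Nj+\frac{2t^{2M}}{2^MM!}.
\]
Finally, $\sum_{j\le2M}\binom Nj\le(\frac{eN}{2M})^{2M}$ and $M!\ge(M/e)^M$.
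\end{proof}

\subsection{Polynomials}
Hypercontractivity gives $\|p\|_{L^4(d\gamma)}\le3^{d/2}\|p\|_{L^2(d\gamma)}$ for polynomials of degree at most $d$ \cite[Theorem 5.10]{Janson}. By H\"older's inequality, such polynomials satisfy
\begin{equation}\label{eq:hyper}
\|p\|_{L^2(d\gamma)}\le3^d\|p\|_{L^1(d\gamma)}.
\end{equation}
The parity of $k$ enters the examples through the next lemma.

\begin{lemma}\label{lem:poly}
For every $k\ge2$ there is $P(\theta)=\sum_{|j|\le2}p_je^{ij\theta}$ with $p_0=1$ and $\sum|p_j|\le C$ such that $P^k$ has mean zero over a period. If $k$ is odd, $P$ can be taken real-valued.
\end{lemma}

\begin{proof}
For even $k$, the mean of $(1+2z\cos\theta)^k$ is a polynomial in $z$ with constant term $1$ and leading coefficient $\binom k{k/2}\ge1$. It therefore has a complex root with $|z|\le1$.

For odd $k$, let $Q=\cos\theta+\cos2\theta$, whose range is $[-9/8,2]$. The mean of $Q^k$ is positive, because the Fourier coefficients of $Q$ are nonnegative and $0$ is a sum of $k$ numbers from $\{\pm1,\pm2\}$. Thus the mean of $(1-zQ)^k$ equals $1$ at $z=0$, tends to $-\infty$ as $z\to\infty$, and has a positive root. The range of $1-10Q$ is $[-19,49/4]$, so its $k$-th power has negative mean for all large odd $k$. With finitely many exceptions, the root can therefore be chosen in $(0,10)$.
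\end{proof}

\section{Proofs of the main results}

\subsection{Upper bounds}

\begin{lemma}\label{lem:E}
Suppose $\dK(\mu^{*k},\gamma^{*k})\le\ep\le\frac12$. Then
\begin{equation}\label{eq:Epoint}
|E(t)|\le\ep\big(8+2\sqrt{2k\ell}\,|t|\big),
\end{equation}
and for $1\le S\le T$,
\begin{equation}\label{eq:Eint}
\int_S^T|E(t)|^{1/k}\frac{dt}t\le Cb\,(bT)^{\frac1{2k}}\min\Big\{k,\,1+\log\frac TS\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $N=\sqrt{2k\ell}\ge1$. Then $\gamma^{*k}(|x|>N)\le\ep$, and so $\mu^{*k}(|x|>N)\le3\ep$. Push $\mu^{*k}-\gamma^{*k}$ forward by the nearest point projection onto $[-N,N]$. The distribution function $G$ of the resulting measure satisfies $|G|\le\ep1_{[-N,N]}$, and
\[
|E(t)+it\hat G(t)|\le8\ep.
\]
This gives \eqref{eq:Epoint}. With Plancherel's theorem it also gives
\[
\int_1^\infty|E|^2t^{-2}dt\le CN\ep^2\le C\sqrt k\,b^{2k+1}.
\]
By H\"older's inequality, the left side of \eqref{eq:Eint} is at most
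\[
\big(C\sqrt k\,b^{2k+1}\big)^{\frac1{2k}}\Big(\int_S^Tt^{-1+\frac1{2k-1}}dt\Big)^{\frac{2k-1}{2k}}.
\]
The last integral is at most $T^{1/(2k-1)}\min\{2k-1,\log(T/S)\}$.
\end{proof}

\begin{proposition}\label{prop:upper}
Suppose $\dK(\mu^{*k},\gamma^{*k})\le\ep\le\frac12$. Then $\dK(\mu,\gamma)\le Cr_i$ in the $i$-th range, $i=1,2,3$. In the third range, $\dK(\mu,\gamma)\le Cr_4$ if $k$ is even and $\mu$ is symmetric, or if $\|\mu^{*k}-\gamma^{*k}\|_1\le\ep$.
\end{proposition}

\begin{proof}
Each rate is at least $e^{-m}$ in its range, since $\beta\ge e^{-m}$. We may therefore assume that $m$, and hence $\ell$, exceeds a large absolute constant. Then
\[
\ep_1:=(16+8\ell)\ep\le\ep^{3/4}.
\]
Define $t_1>0$ by $\psi(t_1)^k=\ep_1$, so that $\sqrt{\ell/k}\le t_1\le\sqrt{2\ell/k}$. On $[0,t_1]$, \eqref{eq:Epoint} gives $|E|\le\ep_1/2\le\psi^k/2$. By continuity, $\hat\mu/\psi$ is the principal $k$-th root of $1+E/\psi^k$ there. Since $|(1+z)^{1/k}-1|\le|z|$ for $|z|\le\frac12$,
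\begin{equation}\label{eq:low}
|D|\le\ep_1\psi^{1-k}\quad\text{on }[0,t_1].
\end{equation}
On the whole line, $|\hat\mu|\le\psi+|E|^{1/k}$, and so
\begin{equation}\label{eq:high}
|D|\le2\psi+|E|^{1/k}.
\end{equation}

\emph{The first two ranges.} Here $m\le k^2/\log k$, so $k$ is large as well. Put
\[
\tau=\sqrt{\ell/k},\qquad M=\lfloor m/8\rfloor,\qquad S=\sqrt M/2.
\]
By \eqref{eq:low}, $|D|\le\ep^{1/4}$ on $[0,\tau]$. We have $(4eS/\tau)^2\le e^2k/(2\log k)\le k$ and $k^M\le\ep^{-1/8}$. Lemma \ref{lem:extra} yields
\[
|D|\le\ep^{1/8}+2(e/8)^M\le3e^{-M}\quad\text{on }[0,S].
\]
Lemma \ref{lem:smooth} with $T=S$ now gives $\dK(\mu,\gamma)\le C/S\le Cr_1$.

In the second range $m\ge k/2$, so $S\ge c\sqrt k$. If $1/\beta\le S$, the bound just proved suffices because $r_2\ge\beta$. Otherwise take $T=1/\beta$. As $k$ is large, $\log T=m(\log k)/k\le M/8$. Consequently
\[
e^{-M}\log T+\int_S^\infty\psi(t)\frac{dt}t\le Ce^{-M/8}\le C\beta.
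\]
Lemma \ref{lem:smooth}, \eqref{eq:high}, \eqref{eq:Eint}, and $b\asymp\beta$ give
\[
\dK(\mu,\gamma)\le C\beta\big(1+\log(T/S)\big)\le Cr_2.
\]

\emph{The third range.} Now $t_1\ge1$, and $\psi(t_1)=\ep_1^{1/k}\le C\beta\ell^{1/k}\le Cr_4$. Using \eqref{eq:low} and $1/t\le t$ for $t\ge1$, we find
\[
\sup_{[0,1]}|D|\le\ep^{3/4}e^{k/2}\le\ep^{1/2}\le\beta,\qquad
\int_1^{t_1}|D|\frac{dt}t+\int_{t_1}^\infty\psi\frac{dt}t\le2\psi(t_1).
\]
Thus, for $2\le T\le1/\beta$, Lemma \ref{lem:smooth} and \eqref{eq:high} imply
\begin{equation}\label{eq:master}
\dK(\mu,\gamma)\le C\Big(r_4+\frac1T+\int_{t_1}^T|E|^{1/k}\frac{dt}t\Big),
\end{equation}
where the integral is omitted if $T\le t_1$. The choice $T=1/b$ gives the bound $Cr_3$, by \eqref{eq:third} and \eqref{eq:Eint}.

For the last two assertions take $T=1/\beta$. If $\|\mu^{*k}-\gamma^{*k}\|_1\le\ep$, then $|E|\le\ep$ and the integral in \eqref{eq:master} is at most $r_4$.

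Suppose instead that $k$ is even and $\mu$ is symmetric. Then $\hat\mu^k\ge0$, so $|E|\le E+2\psi^k$. Fix a smooth $\zeta\ge0$ supported in $[\frac12,4]$ and equal to $1$ on $[1,2]$. For $S>0$, integration by parts gives
\[
\Big|\frac1S\int\zeta(t/S)E(t)\,dt\Big|=\Big|\int\hat\zeta(Sx)\,d(\mu^{*k}-\gamma^{*k})(x)\Big|\le\ep\|(\hat\zeta)'\|_1.
\]
Hence $\int_S^{2S}|E|\,dt/t\le C\ep+C\psi(S/2)^k$, and by H\"older's inequality
\[
\int_S^{2S}|E|^{1/k}\frac{dt}t\le C\beta+C\psi(S/2).
\]
Sum this over the at most $C\ell/k$ values $S=2^jt_1\le T$ with $j\ge1$. On $[t_1,2t_1]$, \eqref{eq:Epoint} gives $|E|\le\ep_1$. The integral in \eqref{eq:master} is therefore at most $Cr_4+C\psi(t_1)\le Cr_4$.
\end{proof}

\subsection{Examples with Gaussian moments}

\begin{proposition}\label{prop:moments}
Let $k\ge2$, $0<\ep\le\frac12$, and $\beta'=\ep^{1/(k-1)}$. Then
\[
\oms_k(\ep)\ge c\beta'\log(1+r_1/\beta').
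\]
\end{proposition}

\begin{proof}
Let $M=\lceil m\rceil+1$, so that $k^{1-M}\le\ep$ and $M\asymp r_1^{-2}$. With a large absolute constant $A\ge12$, set
\[
S=A\sqrt M,\qquad T=2S+\frac1{\beta'},\qquad a=\frac1{30T},\qquad
w(x)=a\int_S^T\sin t\cos(tx)\,dt.
\]

We first correct the moments of $w\,d\gamma$. The coefficients of $e^{itx}$ in the orthonormal Hermite basis are $(it)^j\psi(t)/\sqrt{j!}$, and $\sum_{j\le2M}t^{2j}/j!\le4^Me^{t^2/2}$. By \eqref{eq:hyper}, every real polynomial $p$ of degree at most $2M$ satisfies
\[
\Big|\int pw\,d\gamma\Big|\le a\,18^M\|p\|_{L^1(d\gamma)}\int_S^\infty e^{-t^2/4}dt\le ae^{-S^2/8}\|p\|_{L^1(d\gamma)}.
\]
By the Hahn--Banach theorem there is a real function $q$ with $|q|\le ae^{-S^2/8}$ such that $d\nu=(w-q)\,d\gamma$ annihilates all these polynomials. Since $w$ is even, we may take $q$ even. As $|w-q|\le1/15$, the measure $\mu=\gamma+\nu$ is a symmetric probability measure, and $D=\hat\nu$.

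The function $D$ is entire and vanishes at $0$ to order at least $2M$. It is given by
\[
D(z)=\frac a2\int_S^T\sin t\,\big(\psi(z-t)+\psi(z+t)\big)dt-\int e^{izx}q(x)\,d\gamma(x).
\]
On the real line $|D|\le3a$. For complex $|z|\le S/4$ and $t\ge S$ we have $|\psi(z\pm t)|\le e^{-t^2/4}$ and $\int|e^{izx}|d\gamma\le e^{S^2/32}$, so $|D|\le3a$ on this disk too. The Schwarz lemma gives
\begin{equation}\label{eq:schwarz}
|D(t)|\le3a\min\{1,(4t/S)^{2M}\},\qquad t\in\R.
\end{equation}
For $|t|\le2$ this implies $|D|\le at^2\le\psi^{1/2}-\psi$. For $|t|\ge2$ we have $\psi\le\psi^{1/2}/2$. In both cases $\psi+|D|\le\max\{\psi^{1/2},6a\}$. Therefore
\[
|E|\le k|D|(\psi+|D|)^{k-1}\le k|D|e^{-kt^2/8}+k(6a)^{k-1}|D|.
\]
By \eqref{eq:schwarz},
\[
\int_0^\infty k|D|e^{-kt^2/8}\frac{dt}t\le\frac{3ak}2\Big(\frac{128}{kS^2}\Big)^M(M-1)!\le k^{1-M}\le\ep.
\]
Moreover $k(6a)^{k-1}\le(12a)^{k-1}\le\ep$. Plancherel's theorem gives $\|D\|_{L^2}\le\|\psi\|_{L^2}/15$, so $\int_0^\infty|D|\,dt/t\le a+\|D\|_{L^2}\le1$. Now \eqref{eq:inv} shows that $\dK(\mu^{*k},\gamma^{*k})\le2\ep/\pi\le\ep$.

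Two integrations by parts give $\int_{-1}^1\cos(tx)\,d\gamma(x)=2g(1)\sin t/t+O(t^{-2})$. Since $T\ge2S$ and $A$ is large,
\[
2\dK(\mu,\gamma)\ge\nu([-1,1])\ge a\Big(g(1)\log\frac TS-\frac CS\Big)\ge\frac cT\log\frac TS.
\]
With $y=1/(S\beta')\asymp r_1/\beta'$, the last expression is
\[
c\,\frac{\log(2+y)}{S(2+y)}\ge c\,\frac{\log(1+y)}{Sy}\ge c\beta'\log(1+r_1/\beta').\qedhere
\]
\end{proof}

\subsection{Oscillating examples}

\begin{proposition}\label{prop:osc}
There is an absolute constant $A_0\ge1$ such that the following hold whenever $k\ge2$ and $\ell\ge A_0k^2$.
\begin{enumerate}
\item[(i)] There is a probability measure $\mu$, symmetric if $k$ is odd, with $\dK(\mu^{*k},\gamma^{*k})\le\ep$ and $\dK(\mu,\gamma)\ge cr_3$.
\item[(ii)] If $k$ is even, there is a symmetric probability measure $\mu$ with $\|\mu^{*k}-\gamma^{*k}\|_1\le\ep$ and $\dK(\mu,\gamma)\ge cr_4$.
\end{enumerate}
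\end{proposition}

\begin{proof}
In case (i), take $P$ from Lemma \ref{lem:poly}, $T=1/b$, and $S=e^{-k}T$. In case (ii), take $P=1$, $T=1/\beta$, and $S=T^{3/4}$. We will fix a small absolute constant $\kappa$ and then take $A_0$ large. In both cases $\log T\ge\ell/(2k)\ge A_0k/2$, by \eqref{eq:third}. Hence $T$ is large and
\begin{equation}\label{eq:param}
k\le\tfrac14\log T,\qquad \ell\le\log^2T,\qquad T^{3/4}\le S\le e^{-2}T.
\end{equation}
Put $a=\kappa/T$ and $R=\frac18\sqrt{\log T}\ge1$. For $t>0$ define
\[
\chi(t)=e^{-S/t-t/T},\qquad\theta(t)=RT\log(1+t/T),\qquad u(t)=a\chi(t)\sin t\;P(\theta(t)).
\]
Extend $u$ by $u(0)=0$ and $u(-t)=\overline{u(t)}$. Then $u=\hat\sigma$ for the real Schwartz function
\begin{equation}\label{eq:sigma}
\sigma(x)=\frac1\pi\Re\int_0^\infty e^{-itx}u(t)\,dt.
\end{equation}
It has integral zero, and it is even when $P$ is real-valued.

\emph{Step 1: oscillatory integrals.} We claim that for $y\in\R$ and integers $j\ne0$, $n\ge1$,
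\begin{equation}\label{eq:vdc}
\Big|\int_0^\infty e^{i(yt+j\theta(t))}\chi\,dt\Big|\le C\sqrt{\frac TR},\qquad
\Big|\int_0^\infty e^{i(yt+j\theta(t))}\chi^n\frac{dt}t\Big|\le\frac CS\sqrt{\frac TR}.
\end{equation}
Van der Corput's lemma \cite[Chapter VIII]{Stein} states that $|\int_Ie^{i\phi}|\le C\rho^{-1/2}$ if $\phi$ is real and smooth and $|\phi''|\ge\rho$ on the interval $I$. On $[0,t]$ we have $|\theta''|\ge(R/T)(1+t/T)^{-2}$. So the integral of the exponential in \eqref{eq:vdc} over $[0,t]$ is at most $C\sqrt{T/R}\,(1+t/T)$ in modulus.

Let $\Lambda$ be $\chi$ or $S\chi^n/t$. Then $0\le\Lambda\le e^{-t/T}$. Also, $\Lambda$ increases from $0$ to a maximum at a point of $(0,T]$ and then decreases. Hence
\begin{equation}\label{eq:var}
\int_0^\infty(1+t/T)|\Lambda'|\,dt\le4\max\Lambda+\frac1T\int_0^\infty\Lambda\,dt\le5,
\end{equation}
and integration by parts proves \eqref{eq:vdc}.

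\emph{Step 2: the mass of $[-1,1]$.} By \eqref{eq:sigma},
\[
\int_{-1}^1\sigma\,dx=\frac a\pi\Re\int_0^\infty\chi(t)(1-\cos2t)P(\theta(t))\frac{dt}t.
\]
The nonconstant terms of $P$ contribute $O(a\sqrt T/S)=O(aT^{-1/4})$, by \eqref{eq:vdc}. The product of $p_0=1$ and $\cos2t$ contributes $O(a/S)$, by \eqref{eq:var}. Since $\chi\ge e^{-2}$ on $[S,T]$,
\begin{equation}\label{eq:mass}
\int_{-1}^1\sigma\,dx\ge ca\log(T/S).
\end{equation}

\emph{Step 3: positivity.} For every $x$, $|\sigma(x)|\le CaT=C\kappa$. For $|x|\ge2$, the constant term of $P$ contributes $O(a)$ to \eqref{eq:sigma} after an integration by parts, and the other terms contribute $O(a\sqrt T)$ by \eqref{eq:vdc}. Thus $|\sigma(x)|\le C\kappa T^{-1/2}$ there. Since $g\ge(2\pi T)^{-1/2}$ on $[-8R,8R]$, we have $|\sigma|\le g$ on this interval if $\kappa$ is small.

Let $|x|\ge8R$. The formula defining $u$ is holomorphic in $\Re t>0$, where $|\theta'|\le R$ and hence $|\Im\theta(t)|\le R|\Im t|$. In the sector $|\arg t|\le\pi/4$, $x\Im t\le0$, it follows that
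\[
|e^{-itx}u(t)|\le C\exp\Big(-\frac{S}{\sqrt2|t|}-\frac{|t|}{\sqrt2T}-(|x|-2R-1)|\Im t|\Big).
\]
We may therefore move the path in \eqref{eq:sigma} to the nonreal edge of this sector. As $|x|-2R-1\ge|x|/2$,
\[
|\sigma(x)|\le C\int_0^\infty e^{-c(S/s+s|x|)}ds\le Ce^{-c\sqrt{S|x|}}.
\]
Consequently $\eta:=\int(g+\sigma)_-\,dx\le Ce^{-c\sqrt S}$. Let $\mu$ be the probability measure with density $(g+\sigma)_+/(1+\eta)$. It is symmetric when $P$ is real-valued, and
\[
\|\mu-(g+\sigma)\|_1\le2\eta,\qquad\|g+\sigma\|_1\le2,\qquad\|\sigma\|_1\le3.
\]
For $A_0$ large, \eqref{eq:mass} gives $\dK(\mu,\gamma)\ge ca\log(T/S)$. This is a constant multiple of $r_3$ in case (i) and of $r_4$ in case (ii).

\emph{Step 4: the convolution.} We have $|u|+|u'|\le Ce^{-S/(2|t|)}$. Applying \eqref{eq:H1} with $\hat h=\psi u$ gives $\|g*\sigma\|_1\le Ce^{-c\sqrt S}$. Every mixed term in the binomial expansion of $(g+\sigma)^{*k}$ contains the factor $g*\sigma$. By \eqref{eq:param}, for $A_0$ large,
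\begin{align*}
\|\mu^{*k}-\gamma^{*k}-\sigma^{*k}\|_1
&\le k2^k\eta+4^k\|g*\sigma\|_1\\
&\le CT\exp(-cT^{3/8})\le\tfrac12e^{-\log^2T}\le\ep/2.
\end{align*}
It remains to bound $\sigma^{*k}$ by $\ep/2$ in the appropriate norm.

In case (i), $P^k$ has no constant term. So $\sin^kt\,P(\theta(t))^k$ is a combination of functions $e^{i(nt+j\theta(t))}$ with $j\ne0$, and the absolute values of the coefficients sum to at most $C^k$. By \eqref{eq:inv} and \eqref{eq:vdc},
\[
\sup_x\Big|\int_{-\infty}^x\sigma^{*k}\Big|\le\frac{(Ca)^k}S\sqrt{\frac TR}\le(C\kappa)^k\,T^{-k-\frac12}R^{-\frac12}.
\]
Here $T^{-k-1/2}=\ep\ell^{1/4}$ and $R^{1/2}\ge c(\ell/k)^{1/4}$. The right side is thus at most $(C\kappa)^k\ep$, which is at most $\ep/2$ for small $\kappa$.

In case (ii),
\[
u(t)^k=a^k\cdot\sin^kt\cdot e^{-k|t|/T}\cdot e^{-kS/|t|}.
\]
The second and third factors are Fourier transforms of measures of total variation $1$. Since $1-e^{-1/|t|}\in W^{1,2}(\R)$, \eqref{eq:H1} and a dilation show that the last factor is the Fourier transform of a measure of total variation at most $C$. Hence $\|\sigma^{*k}\|_1\le Ca^k=C\kappa^k\ep\le\ep/2$ for small $\kappa$.
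\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorems \ref{thm:all} and \ref{thm:sym}]
Clearly $\oms_k\le\omega_k$. Proposition \ref{prop:upper} gives all the upper bounds, and Proposition \ref{prop:osc} gives the lower bounds for $\ell\ge A_0k^2$.

Let $\ell\le A_0k^2$. Then $e^{-2A_0}\beta\le\beta'\le\beta$, so Proposition \ref{prop:moments} yields
\[
\oms_k(\ep)\ge c\beta\log(1+r_1/\beta).
\]
In the first range $2m/k\le1$, and convexity gives $\beta^{-2}=k^{2m/k}\le1+2m$. Thus $r_1/\beta\le\sqrt2$ and $\oms_k(\ep)\ge cr_1$.

Outside the first range, $s:=\ell/k-\frac12\log k\ge0$. We have $\beta=k^{-1/2}e^{-s}$ and $1+m\le k(1+2s)$. Therefore $r_1/\beta\ge e^s/\sqrt{1+2s}$, and
\[
\oms_k(\ep)\ge c\beta(1+s)=cr_2.
\]
This settles the second range. If $k^2\le\ell\le A_0k^2$, then $s\ge k/2$, so the same bound gives $\oms_k(\ep)\ge ck\beta$. In that case $k\beta\asymp r_3\asymp r_4$ by \eqref{eq:ratio}.
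\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
For $\ep\le e^{-4A_0}$, all the assertions follow from Propositions \ref{prop:upper} and \ref{prop:osc} with $k=2$. They extend to $\ep\le\frac12$ because the suprema are nondecreasing in $\ep$ and at most $1$.
\end{proof}

\appendix
\section{A quadratic bound for the deficit}

After a dilation, \cite[Corollary 1.2]{DEFFL} states that every real $u\in W^{1,2}(d\gamma)$ with $\int u^2d\gamma=1$ satisfies
\begin{equation}\label{eq:DEFFL}
\delta(u^2)\ge c\inf_{\alpha,y\in\R}\int(u(x)-\alpha e^{yx})^2d\gamma(x).
\end{equation}
The distance in Theorem \ref{thm:lsi} involves a wider Gaussian weight, so we supplement \eqref{eq:DEFFL} with a gradient estimate on the set $\{u<1\}$.

\begin{proof}[Proof of Theorem \ref{thm:lsi}]
Let $u=\sqrt v$. The number $\alpha$ lies between $\alpha e^{yx}$ and $\alpha e^{-yx}$, so
\[
(u-\alpha)^2\le(u-\alpha e^{yx})^2+(u-\alpha e^{-yx})^2.
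\]
Since $u$ is even, \eqref{eq:DEFFL} gives $\operatorname{Var}_\gamma(u)\le C\delta(v)$. As $0\le\int u\,d\gamma\le1$,
\begin{equation}\label{eq:L2}
\int(u-1)^2d\gamma=2\Big(1-\int u\,d\gamma\Big)\le2\operatorname{Var}_\gamma(u)\le C\delta(v).
\end{equation}

Put $w=(1-u)_+$ and $z=\int(1-u^2)_+d\gamma$. The LSI applied to $\max\{u,1\}^2/(1+z)$ reads
\[
\int_{\{u>1\}}\big(2|u'|^2-u^2\log u^2\big)d\gamma\ge-(1+z)\log(1+z)\ge-z-z^2.
\]
On $\{u<1\}$ we have $-u^2\log u^2\ge(1-u^2)-(1-u^2)^2$. Hence
\[
\delta(v)\ge2\int|w'|^2d\gamma-\int(1-u^2)_+^2d\gamma-z^2\ge2\int|w'|^2d\gamma-8\int w^2d\gamma.
\]
Gaussian integration by parts gives $\int x^2w^2d\gamma\le2\int w^2d\gamma+4\int|w'|^2d\gamma$. Together with \eqref{eq:L2}, these inequalities yield $\int(1+x^2)w^2d\gamma\le C\delta(v)$. Since $\int f\,d\gamma=1$, the Cauchy--Schwarz inequality gives
\[
\|f-1\|_{L^1(d\gamma)}=2\int(1-f)_+d\gamma=\frac1{\sqrt\pi}\int we^{-x^2/4}dx\le C\Big(\int(1+x^2)w^2d\gamma\Big)^{1/2},
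\]
which proves the estimate.

For optimality, consider the functionals $\int h\,d\gamma$, $\int x^2h\,d\gamma$, and $\int h(x/\sqrt2)\,d\gamma(x)$. They are linearly independent on the even functions in $C_c^\infty(\R)$. Choose such functions $h_0\ne0$ and $h_1$ on which they take the values $(0,0,0)$ and $(0,0,1)$. By the implicit function theorem, for small $s$ there is $\rho(s)=O(s^2)$ such that $f_s=1+sh_0+\rho(s)h_1$ is positive and $v_s(x)=f_s(x/\sqrt2)^2$ has $\gamma$-integral one. The measure $d\mu_s=f_s\,d\gamma$ is symmetric, with mass one and variance one. The ratio $\dK(\mu_s,\gamma)/|s|$ has a positive limit as $s\to0$, whereas $\delta(v_s)\le2\int|(\sqrt{v_s})'|^2d\gamma=O(s^2)$.
\end{proof}

\begin{remark}\label{rem:loss}
For the measures just constructed,
\[
\mu_s*\mu_s-\gamma*\gamma=2s\,\gamma*(h_0\gamma)+O(s^2)
\]
in total variation, and $\gamma*(h_0\gamma)\ne0$. So the first step of the argument for \eqref{eq:IK} cannot bound this difference, in Kolmogorov distance or total variation, by $o(\delta^{1/2})$. By Theorem \ref{thm:two}, a second step that uses only symmetry and a bound of order $\delta^{1/2}$ yields at best $\delta^{1/4}\log(1/\delta)$.
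\end{remark}

\begin{thebibliography}{99}

\bibitem{BCG13} S.~G. Bobkov, G.~P. Chistyakov, and F.~G\"otze, \emph{Stability problems in Cram\'er-type characterization in case of i.i.d. summands}, Theory Probab. Appl. \textbf{57} (2013), 568--588.

\bibitem{BCG16} S.~G. Bobkov, G.~P. Chistyakov, and F.~G\"otze, \emph{Regularized distributions and entropic stability of Cramer's characterization of the normal law}, Stochastic Process. Appl. \textbf{126} (2016); arXiv:1504.02961.

\bibitem{Cramer} H.~Cram\'er, \emph{\"Uber eine Eigenschaft der normalen Verteilungsfunktion}, Math. Z. \textbf{41} (1936), 405--414.

\bibitem{DEFFL} J.~Dolbeault, M.~J. Esteban, A.~Figalli, R.~L. Frank, and M.~Loss, \emph{Sharp stability for Sobolev and log-Sobolev inequalities, with optimal dimensional dependence}, Camb. J. Math. \textbf{13} (2025); arXiv:2209.08651.

\bibitem{FIPR} F.~Feo, E.~Indrei, M.~R. Posteraro, and C.~Roberto, \emph{Some remarks on the stability of the log-Sobolev inequality for the Gaussian measure}, Potential Anal. \textbf{47} (2017), 37--52.

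\bibitem{Gross} L.~Gross, \emph{Logarithmic Sobolev inequalities}, Amer. J. Math. \textbf{97} (1975), 1061--1083.

\bibitem{HB} P.~Hall and A.~D. Barbour, \emph{Reversing the Berry--Esseen inequality}, Proc. Amer. Math. Soc. \textbf{90} (1984), 107--110.

\bibitem{Ibr} I.~A. Ibragimov, \emph{On the Chebyshev--Cram\'er asymptotic expansions}, Theory Probab. Appl. \textbf{12} (1967).

\bibitem{IK} E.~Indrei and D.~Kim, \emph{Deficit estimates for the logarithmic Sobolev inequality}, arXiv:1805.06107 (2018).

\bibitem{Janson} S.~Janson, \emph{Gaussian Hilbert spaces}, Cambridge University Press, 1997.

\bibitem{Johnston} S.~G.~G. Johnston, \emph{A fast Berry--Esseen theorem under minimal density assumptions}, arXiv:2305.18138 (2023).

\bibitem{Mal} S.~G. Maloshevskii, \emph{Sharpness of an estimate of N.~A. Sapogov on the stability problem of Cram\'er's theorem}, Theory Probab. Appl. \textbf{13} (1968).

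\bibitem{Stein} E.~M. Stein, \emph{Harmonic analysis}, Princeton University Press, 1993.

\bibitem{Vaaler} J.~D. Vaaler, \emph{Some extremal functions in Fourier analysis}, Bull. Amer. Math. Soc. \textbf{12} (1985), 183--216.

\bibitem{Zyg} A.~Zygmund, \emph{Trigonometric series}, vol.~I, Cambridge University Press, 1959.

\end{thebibliography}

\end{document}
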